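# Arbitrary Pattern Mining on Sensitive Data: A Square-Root Law for Many Short Answers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of private top-$k$ mining is governed by the size of the output, and depends only logarithmically on the pattern universe $U$. This paper gives a square-root law of that kind for arbitrary mining rules. An analyst adaptively submits functions of the pattern frequencies, each with at most $b$ output bits and with $B$ bits in total. All of them can be answered with $(\epsilon,\delta)$-differential privacy from
$$n=\tilde O\Big(\frac{\sqrt B}{\epsilon\gamma}+\frac{b}{\epsilon\gamma^2}\Big)$$
records, where $\tilde O$ hides powers of $\log|U|$ and other logarithms. With high probability, each answer is exactly right for some data set whose frequencies are all within $\gamma$ of the true ones. The first term is necessary. Hence the bound is optimal up to logarithms for large universes when $B\ge b^2/\gamma^2$, and there it saves a factor $\sqrt b$ over composing exponential mechanisms. The algorithm is not computationally efficient, and it gives no improvement for a single rule.

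## 1. Frequent pattern mining beyond top-$k$

A ranked list is only one of the things that analysts compute from pattern frequencies. Others include:

- the best $k$ patterns under a diversity or budget constraint;
- a small rule set or graphical model fitted to the frequencies;
- a recommendation list for each product in a catalogue.

These computations may be discontinuous and need not be greedy. Typically, many of them are run on the same data.

**Notation.**

- $U$ is a finite universe of $m\ge3$ patterns. For itemsets over $d$ items, $m=2^d$.
- $T$ is a data set of $n$ records, and $q(T)\in[0,1]^U$ lists the fraction of records containing each pattern.
- $\|\cdot\|$ is the maximum norm.
- A *rule of length $b\ge1$* is any function $F:[0,1]^U\to\{0,1\}^b$.
- In a *$(B,b)$-session*, an analyst submits rules $F_1,F_2,\dots$, each chosen after seeing the earlier answers. Their lengths satisfy $b_r\le b$ and $\sum_r b_r\le B$.

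## 2. Need for privacy

An exact answer can turn on one record, so even a one-bit rule can expose an individual. Protecting the entire vector $q(T)$ avoids this, but requires a number of records polynomial in the dimension.

Bhaskar, Laxman, Smith and Thakurta [BLST10] avoided that cost for top-$k$ mining. They perturb all the scores, yet calibrate the noise to the $k$ patterns reported. They asked which other high-dimensional problems have private algorithms.

## 3. This work

Fix $\epsilon,\delta,\rho,\gamma\in(0,1]$ and put $\ell=\lceil\ln(100B/(\epsilon\delta\rho))\rceil\ge5$.

**Main result (Theorems 5 and 6).** *There is an absolute constant $C$ such that, whenever*
$$n\ \ge\ \frac{C\ell^2}{\epsilon}\left(\frac{\sqrt{B\ln m}}{\gamma}+\frac{b\ln m\,(\ln m+\ell)}{\gamma^2}\right),\tag{1}$$
*some $(\epsilon,\delta)$-differentially private algorithm answers every $(B,b)$-session with the following guarantee. With probability at least $1-\rho$, each answer equals $F_r(q(T_r))$ for some data set $T_r$ with $\|q(T_r)-q(T)\|\le\gamma$.*

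- Nothing is assumed about the rules or the data, including the length of a record.
- The first term is optimal up to the factor $\ell^2$, in the parameter range of Theorem 7. The hard sessions consist of top-$k$ queries. Thus, in long sessions, arbitrary rules cost about as much as top-$k$ queries of the same length.
- The main tool (Theorem 1) perturbs the input of any rule so that the law of its output varies smoothly.

The result has three limits. The general algorithm solves a convex program of exponential size. The witness $T_r$ may change from answer to answer. For a single rule, the second term of (1) is no better than the cost of the exponential mechanism.

## 4. Differential privacy

Two data sets of size $n$ are *neighbors* if they differ in one record. An interactive algorithm is $(\epsilon,\delta)$-differentially private [DMNS06, DKM+06] if, for every analyst, all neighbors $T,T'$ and every set $\mathcal O$ of transcripts,
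$$\Pr_T[\mathcal O]\le e^\epsilon\Pr_{T'}[\mathcal O]+\delta .$$

The proofs also use the symmetrized relative entropy
$$J(\mu,\nu)=\mathrm{KL}(\mu\|\nu)+\mathrm{KL}(\nu\|\mu)=\sum_y(\mu(y)-\nu(y))\ln\frac{\mu(y)}{\nu(y)}.$$
It is jointly convex and lower semicontinuous, and $J(\mu,\nu)\ge4\|\sqrt\mu-\sqrt\nu\|_2^2$.

## 5. Related work

The table lists sufficient numbers of records for a $(B,b)$-session on itemsets over $d$ items. Logarithms, including powers of $\ln m$, are omitted.

| Method | Rules covered | Records |
|---|---|---|
| Top-$k$ selection with advanced composition [BLST10, DRV10, DR19, QSZ21] | top-$k$ | $\sqrt B/(\epsilon\gamma)$ |
| Exponential mechanism with advanced composition [MT07, AD20, DRV10] | all | $\sqrt{Bb}/(\epsilon\gamma)$ |
| Gaussian noise on all frequencies [DKM+06] | all | $\sqrt m/(\epsilon\gamma)$ |
| Private multiplicative weights [HR10] | all | $\sqrt d/(\epsilon\gamma^2)$ |
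| This paper | all | $\sqrt B/(\epsilon\gamma)+b/(\epsilon\gamma^2)$ |

Under pure privacy, all frequencies can be released from $O(d\ln m/(\epsilon\gamma^2))$ records [Fit26]. The new bound is of interest when $d$ is much larger than $b^2$, as with short itemsets over a very large catalogue.

Several ingredients come from earlier work.

- Splitting the data into groups that vote is sample-and-aggregate [NRS07].
- Coordinating votes through shared randomness appears in [GKM21, BGH+23, Coh+23]. These are the closest algorithmic precedents.
- Selecting only among candidates of positive score follows the choosing mechanism [BNS13].
- Bounding moments of the privacy loss up to a finite order follows [BS16, BDRS18].
- The duality between Lipschitz maps and reversible Markov chains is due to Ball [Bal92], and Lemma 2 is due to [NPSS06]. Controlling the smoothness of a random walk by its entropy is also familiar, for example from [BDKY15].
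- Theorem 7 adapts the lower bound of Steinke and Ullman [SU17].

The new steps are Theorem 1, and the fractional votes that turn its average-case guarantee into differential privacy.

## 6. Approximate utility for arbitrary rules

An arbitrary rule has no natural distance between outputs, so error is measured on its input.

**Definition.** An answer $y$ to a rule $F$ is *$\gamma$-useful* for $T$ if $y=F(q(T^*))$ for some data set $T^*$, of any size, with $\|q(T^*)-q(T)\|\le\gamma$.

- If $F$ returns the top $k$ patterns with frequencies rounded to multiples of $\gamma$, then a $\gamma$-useful answer is $(2\gamma,2\gamma)$-useful in the sense of [BLST10]: it is sound, complete and precise.
- If $F$ maximizes a score that is 1-Lipschitz in the frequencies, under any constraints, then a $\gamma$-useful answer is within $2\gamma$ of optimal.

## 7. Score perturbation-based algorithm

The scores are perturbed before the rule is applied. The noise is correlated across patterns, and its law depends on the rule and on the input.

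**Theorem 1 (Perturbation).** *Let $V\subset\mathbb R^U$ be finite, let $F:V\to\{0,1\}^b$, and let $\sigma>0$. There is a random map $w\mapsto\tilde w$ from $V$ to $V$ such that, with $\mu_w$ the law of $F(\tilde w)$, all $w,w'\in V$ satisfy*
$$\mathbb E\|\tilde w-w\|^2\le\sigma^2,\qquad J(\mu_w,\mu_{w'})\le\frac{100\,b\ln m}{\sigma^2}\,\|w-w'\|^2 .$$

In particular, noise of size $10\sqrt{b\ln m}/(\epsilon n)$ makes the *expected* privacy loss of one rule at most $\epsilon^2$. This is weaker than differential privacy, since it allows rare large losses. Section 8 removes them.

The proof uses the fact that reversible walks spread slowly.

**Lemma 2 ([NPSS06]).** *Every stationary reversible Markov chain $(Z_j)$ on a finite subset of $\mathbb R^U$ satisfies*
$$\mathbb E\|Z_j-Z_0\|^2\le50\,j\ln m\ \mathbb E\|Z_1-Z_0\|^2 .$$

*Proof.* Assume $j\ge1$. Let $p=2\ln m$, so that $\|x\|\le\|x\|_p\le\sqrt e\,\|x\|$. For a random vector $X$, write $|X|=(\mathbb E\|X\|_p^2)^{1/2}$. Martingale differences $\xi_i$ satisfy $|\sum_i\xi_i|^2\le(p-1)\sum_i|\xi_i|^2$ [Pin94].

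Let $D(x)=\mathbb E[Z_1-Z_0\mid Z_0=x]$ and $\zeta=|Z_1-Z_0|$. Jensen's inequality gives $|D(Z_i)|\le\zeta$. Set
$$M=\sum_{i=0}^{j-1}\big(Z_{i+1}-Z_i-D(Z_i)\big),\qquad M'=\sum_{i=1}^{j}\big(Z_{i-1}-Z_i-D(Z_i)\big).$$
The terms of $M$ are martingale differences. By reversibility, so are those of $M'$ when read backwards. Hence $|M|,|M'|\le2\zeta\sqrt{pj}$. Since
$$2(Z_j-Z_0)=M-M'+D(Z_0)-D(Z_j),$$
it follows that $|Z_j-Z_0|\le3\zeta\sqrt{pj}$. Returning to the maximum norm gives the constant $18e<50$. ∎

*Proof of Theorem 1.* Assume $|V|\ge2$ and put $\kappa=100\,b\ln m/\sigma^2$.

**Step 1: duality.** The theorem imposes one constraint for each point and one for each unordered pair. Each left-hand side is a nonnegative, convex, lower semicontinuous function of the transition matrix of the map.

Let $\mathcal C$ be the set of real vectors that dominate the vector of left-hand sides for some transition matrix. This set is convex and closed upwards. It is nonempty because a constant map has $J=0$, and it is closed because the transition matrices form a compact set.

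Suppose the theorem fails. Then a hyperplane strictly separates the vector of right-hand sides from $\mathcal C$. So there are weights $a_w\ge0$ and $c_{ww'}=c_{w'w}\ge0$ such that every map with finite left-hand sides satisfies
$$\sum_w a_w\,\mathbb E\|\tilde w-w\|^2+\sum_{\{w,w'\}}c_{ww'}J(\mu_w,\mu_{w'})\ >\ \sigma^2\sum_w a_w+\kappa\,\mathcal E,\tag{2}$$
where $\mathcal E=\sum_{\{w,w'\}}c_{ww'}\|w-w'\|^2$. The separation has a positive gap, so we may increase every weight slightly and assume that all are positive. Rescale so that $\sum_w a_w=1$.

**Step 2: a random walk.** Choose $\Gamma\ge\max_w\sum_{w'\ne w}c_{ww'}/a_w$. Consider the chain that moves from $w$ to $w'\ne w$ with probability $c_{ww'}/(\Gamma a_w)$ and otherwise stays put. It is reversible with stationary law $a$. In stationarity, $\mathbb E\|Z_1-Z_0\|^2=2\mathcal E/\Gamma$.

Put $t=b/\sigma^2$. Define $\tilde w$ by running the chain from $w$ for an independent number of steps, geometric on $\{0,1,\dots\}$ with mean $\Gamma t$. Lemma 2 gives
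$$\sum_w a_w\,\mathbb E\|\tilde w-w\|^2\le50\ln m\cdot\Gamma t\cdot\frac{2\mathcal E}{\Gamma}=\kappa\,\mathcal E.\tag{3}$$

**Step 3: entropy.** Let $\mathbf 1_y$ be the point mass at $y$. Conditioning on the first step gives
$$a_w\big(\mathbf 1_{F(w)}-\mu_w\big)=t\sum_{w'\ne w}c_{ww'}(\mu_w-\mu_{w'}).$$
The chain is irreducible, so every $\mu_w$ is positive on $F(V)$. Take the inner product with $\ln\mu_w$ and sum over $w$. With $H$ denoting entropy in nats,
$$t\sum_{\{w,w'\}}c_{ww'}J(\mu_w,\mu_{w'})=\sum_w a_w\big(\ln\mu_w(F(w))+H(\mu_w)\big)\le b.$$
So the second sum in (2) is at most $b/t=\sigma^2$. Together with (3), this contradicts (2). ∎

## 8. Details of the algorithm

Set $g=\lceil96\ell^2/\epsilon\rceil$ and $s=\lfloor n/g\rfloor$. By (1) we have $n\ge g$, so $gs\ge n/2$. Let $V$ be the finite set of frequency vectors of data sets with $s$ records. Write $[x]_0^1=\min\{1,\max\{0,x\}\}$.

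**Preparing a rule.** Given $F_r$, fix a perturbation from Theorem 1 with $\sigma=\gamma/8$. This choice does not use $T$. For $y\in F_r(V)$ and $w\in\mathbb R^U$, let
$$\mathrm{err}(w,y)=\min\{\|w-w'\|:w'\in V,\ F_r(w')=y\}.$$
This function is 1-Lipschitz in $w$. For $w\in V$, define
$$\psi_w(y)=\sqrt{\mu_w(y)}\ \Big[2-\frac{\mathrm{err}(w,y)}{2\sigma}\Big]_0^1 .$$

**Answering the rule.** All random choices are fresh in each round.

1. Choose $g$ disjoint groups of $s$ record positions uniformly at random. Let $w_1,\dots,w_g\in V$ be their frequency vectors.
2. For each *candidate* $z=(y,j)$, with $y\in F_r(V)$ and $1\le j\le48\ell$, draw an independent uniform threshold $t_z\in(0,1]$.
3. Give $z$ the average of the groups' fractional votes:
$$x_z=\frac1g\sum_{i=1}^g\Big[\frac{\psi_{w_i}(y)}{\sqrt{t_z}}-1\Big]_0^1 .$$
4. Give $z$ the weight $e^{12\ell x_z}-1$, and give a failure symbol $\bot$ the weight $e^{6\ell}$. Sample in proportion to weight. Output $y$ if $(y,j)$ is drawn, and $\bot$ otherwise.

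**Lemma 3.** *Let $A_r=44\sqrt{b_r\ln m}/\gamma$. For all $w,w'\in V$:*

- *(a) $3/4\le\|\psi_w\|_2^2\le1$;*
- *(b) if $\psi_w(y)>0$, then $\mathrm{err}(w,y)<\gamma/2$;*
- *(c) $\|\psi_w-\psi_{w'}\|_2\le A_r\|w-w'\|$.*

*Proof.* By Markov's inequality, $\|\tilde w-w\|\le2\sigma$ with probability at least $3/4$. In that case the clipped factor equals 1 at $y=F_r(\tilde w)$, which gives (a). The factor vanishes when $\mathrm{err}\ge4\sigma$, which gives (b).

By Theorem 1, $w\mapsto\sqrt{\mu_w}$ is Lipschitz with constant $5\sqrt{b_r\ln m}/\sigma$. The clipped factor lies in $[0,1]$ and is $1/(2\sigma)$-Lipschitz. Adding the two constants gives (c). ∎

**Lemma 4.** *For $u,u'\in[0,1]$ and $t$ uniform on $(0,1]$,*
$$\mathbb E\Big(\big[u/\sqrt t-1\big]_0^1-\big[u'/\sqrt t-1\big]_0^1\Big)^2\le(\ln4)(u-u')^2 .$$

*Proof.* The difference equals $\int_{u'}^{u}t^{-1/2}\,\mathbf 1[v^2/4<t<v^2]\,dv$. For each $v\in(0,1]$, the integrand has squared $L^2(dt)$ norm $\int_{v^2/4}^{v^2}dt/t=\ln4$. Apply Minkowski's inequality. ∎

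Lemma 4 is the reason for fractional votes. With votes in $\{0,1\}$, the mean square would be linear in $|u-u'|$.

## 9. Analysis (Privacy)

**Theorem 5 (Privacy).** *Under (1), the algorithm is $(\epsilon,\delta)$-differentially private over any $(B,b)$-session.*

- **Worst-case analysis.** One record moves a score by at most $1/g$. Used alone, this bound would require about $\sqrt R$ groups for $R$ rounds.
- **Analysis used here.** Over the random thresholds, the mean square of the movement is $O(\ell\,b_r\ln m/(\gamma n)^2)$. This is the quantity that accumulates. The bound $1/g$ only rules out large jumps.

*Proof.* Fix neighbors $T,T'$ and, without loss of generality, a deterministic analyst. We also reveal the group positions, the thresholds and the sampled candidate, which can only help the analyst. Call the positions and thresholds of a round its *seed*.

**Step 1: score changes.** Fix the history before round $r$. For a given seed, let $x_z,x'_z$ be the scores on $T,T'$, and let $\Delta=\max_z|x_z-x'_z|$. At most one group differs, and its frequency vector moves by at most $1/s$. Therefore $\Delta\le1/g$ always. By Lemmas 3(c) and 4,
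$$\mathbb E\Delta^2\le\mathbb E\sum_z(x_z-x'_z)^2\le\frac{48\ell\,(\ln4)\,A_r^2}{(gs)^2}.\tag{4}$$

**Step 2: light candidates.** A vote is nonzero only if $t_z<\psi_{w_i}(y)^2$. So Lemma 3(a) gives $\mathbb E\sum_z x_z\le48\ell$. By convexity, a candidate with $x_z\le1/4$ has weight at most $4x_ze^{3\ell}$. The total weight is at least $e^{6\ell}$. Averaged over the seed, such a candidate is therefore drawn with probability at most $192\ell e^{-3\ell}\le e^{-\ell}$. The same holds on $T'$.

For the analysis only, delete from both executions every candidate with $\max(x_z,x'_z)\le1/4$. Let $P,P'$ be the laws of the resulting transcripts. There are at most $B$ rounds, so each is within total variation distance $Be^{-\ell}$ of the corresponding true law.

**Step 3: one round.** Since $\Delta\le1/8$, both scores of every remaining candidate are at least $1/8$. On $[1/8,1]$, the derivative of $\ln(e^{12\ell x}-1)$ is at most $24\ell$. So each log-weight changes by at most $24\ell\Delta$, and so does the logarithm of the total weight. Given the seed, the round's log-likelihood ratio $L_r$ between $P$ and $P'$ thus satisfies
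$$|L_r|\le\eta:=48\ell\Delta .$$

By [BS16], a log-likelihood ratio bounded in absolute value by $\eta$ satisfies $\mathbb E_Pe^{\lambda L_r}\le e^{\lambda(\lambda+1)\eta^2/2}$ for all $\lambda>0$. Take $\lambda=2\ell/\epsilon\ge1$. The choice of $g$ gives $\lambda\eta\le1$, so
$$\mathbb E_P[e^{\lambda L_r}\mid\text{history, seed}]\le e^{\lambda^2\eta^2}\le1+2\lambda^2\eta^2 .$$
The seed has the same law in both executions. Averaging over it and using (4),
$$\mathbb E_P[e^{\lambda L_r}\mid\text{history}]\le e^{\lambda^2v_r},\qquad v_r=\frac{C_1\ell^3\,b_r\ln m}{\gamma^2n^2},$$
for an absolute constant $C_1$.

**Step 4: all rounds.** The history determines $v_r$, so $\exp\sum_{i\le r}(\lambda L_i-\lambda^2v_i)$ is a supermartingale under $P$. For large $C$, the first term of (1) ensures that always
$$\lambda^2\sum_r v_r\le\frac{4C_1\ell^5B\ln m}{\epsilon^2\gamma^2n^2}\le\ell .$$
Markov's inequality gives $P[\sum_rL_r>\epsilon]\le e^{\ell-\lambda\epsilon}=e^{-\ell}$. Hence $P(\mathcal O)\le e^\epsilon P'(\mathcal O)+e^{-\ell}$ for every $\mathcal O$. Passing back to the true laws, the additive term becomes at most $(1+B+e^\epsilon B)e^{-\ell}\le\delta$. ∎

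## 10. Analysis (Performance)

**Theorem 6 (Utility).** *Under (1), for every $T$ and every $(B,b)$-session, all answers are $\gamma$-useful with probability at least $1-\rho$.*

*Proof.* It suffices to show that each round fails with probability at most $3e^{-\ell}$, given its history.

**Step 1: the groups resemble $T$.** Let $\tau^2=(\ln(2mg)+\ell)/(2s)$. Apply Hoeffding's inequality for sampling without replacement, with a union bound over groups and patterns. Except with probability $e^{-\ell}$, all groups satisfy $\|w_i-q(T)\|\le\tau$. Assume that they do.

Since $\ln(2g)\le3\ell$, we have $\tau^2\le97\ell^2(\ln m+4\ell)/(\epsilon n)$. For large $C$, the second term of (1) gives $A_r\tau\le1/12$, and hence $\tau\le\gamma/2$.

A candidate $(y,j)$ of positive weight has $\psi_{w_i}(y)>0$ for some $i$. Lemma 3(b) then gives $\mathrm{err}(q(T),y)\le\gamma$. So every output other than $\bot$ is $\gamma$-useful.

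**Step 2: the groups agree on many answers.** Let $\bar\psi(y)$ and $\mathrm{var}(y)$ be the mean and variance of $\psi_{w_i}(y)$ for a uniform $i$. By Lemma 3(c),
$$\sum_y\mathrm{var}(y)=\frac1{2g^2}\sum_{i,i'}\|\psi_{w_i}-\psi_{w_{i'}}\|_2^2\le2A_r^2\tau^2\le\frac1{64}.$$
Lemma 3(a) now gives $\sum_y\bar\psi(y)^2\ge3/4-1/64$.

Call $y$ *steady* if $\mathrm{var}(y)\le\bar\psi(y)^2/16$. The other answers contribute at most $16/64$ to the last sum, so
$$\sum_{y\text{ steady}}\bar\psi(y)^2\ge\frac13 .$$
If $y$ is steady, Chebyshev's inequality shows that $\psi_{w_i}(y)\ge\bar\psi(y)/2$ for at least three quarters of the groups.

**Step 3: some candidate scores highly.** Suppose $y$ is steady and $t_{(y,j)}\le\bar\psi(y)^2/16$. Then those groups cast full votes, and $x_{(y,j)}\ge3/4$. The probability that there is no such candidate is at most
$$\prod_{y\text{ steady}}\big(1-\bar\psi(y)^2/16\big)^{48\ell}\le e^{-\ell}.$$
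When there is one, $\bot$ has probability at most $e^{6\ell}/(e^{9\ell}-1)\le e^{-\ell}$. ∎

**Theorem 7 (Lower bound, after [SU17]).** *There are constants $c>0$ and $m_0$ with the following property. Let $U$ consist of $m\ge m_0$ single items, and let records be arbitrary sets of items. Let $K=Rk\le\sqrt m$, $b=k\lceil\log_2m\rceil$ and $B=Rb$. Suppose that*
$$\epsilon\le\min\{1,\sqrt K/96\},\qquad \delta\le\epsilon/\sqrt K,\qquad \gamma\le1/8 .$$
*If an $(\epsilon,\delta)$-differentially private algorithm answers every $(B,b)$-session $\gamma$-usefully with probability at least $2/3$, then $n\ge c\sqrt{B\ln m}/(\epsilon\gamma)$.*

*Proof.* Ask $R$ times for the $k$ most frequent items not yet reported. Let $S$ be the resulting set, completed arbitrarily to size $K$ if necessary. If all answers are useful, every item of $S$ has frequency at least the $K$th largest frequency minus $2\gamma$.

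Let $n'=\lceil8\gamma n\rceil\le n$ and $\beta=\lfloor\frac14\log_2m\rfloor$. Take $m_0$ large enough that $\beta\ge15$. Draw independent $\theta_i\sim\mathrm{Beta}(1,\beta)$ for the items. Create $n'$ *active* records, each containing item $i$ independently with probability $\theta_i$, and leave the other records empty. Let $f_i$ be the frequency of item $i$ among the active records.

**Accuracy.** For an integer $0\le h\le n'$, the beta-binomial law gives
$$\Pr[n'f_i\ge h]=\prod_{j=1}^\beta\frac{n'-h+j}{n'+j}.$$
Thus $\Pr[f_i\ge1/2]\ge2^{-\beta}\ge m^{-1/4}$. For large $m$, at least $K$ items have $f_i\ge1/2$ with probability at least $5/6$. Since $2\gamma n/n'\le1/4$, all items of $S$ have $f_i\ge1/4$ with probability at least $1/2$. Hence $\mathbb E\sum_{i\in S}f_i\ge K/8$.

The posterior mean of $\theta_i$ given the data is $(n'f_i+1)/(n'+\beta+1)$. Therefore
$$\mathbb E\sum_{i\in S}(f_i-\theta_i)=\mathbb E\sum_{i\in S}\frac{(\beta+1)f_i-1}{n'+\beta+1}\ge\frac{K(\beta+1)}{16(n'+\beta+1)}.\tag{5}$$

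**Privacy.** For an active record $x\in\{0,1\}^m$, let $Z=\sum_{i\in S}(x_i-\theta_i)$. Define $Z'$ in the same way, using the set obtained when $x$ is replaced by the empty record. Given $\theta$, that set is independent of $x$. So $\mathbb EZ'=0$ and $\mathbb EZ'^2\le K/4$, and the positive and negative parts of $Z'$ have equal means, at most $\sqrt K/4$.

Apply differential privacy to each part, using $|Z|\le K$:
$$\mathbb EZ\le(e^\epsilon-e^{-\epsilon})\sqrt K/4+2K\delta\le3\epsilon\sqrt K .$$
Averaging over the active records bounds the left side of (5) by $3\epsilon\sqrt K$. Since $\sqrt K/\epsilon\ge96$, it follows that
$$n'\ge\frac{(\beta+1)\sqrt K}{96\epsilon}\ge16 .$$
Finally, $8\gamma n\ge n'/2$ and $(\beta+1)\sqrt K=\Theta(\sqrt{B\ln m})$. ∎

**Take away.** Suppose that each of $R$ rules reports $k$ patterns, chosen by any method. Once $R$ is large enough for the first term of (1) to dominate, the error is $O(\ell^2\sqrt{Rk}\,\ln|U|/(\epsilon n))$. Up to the factor $\ell^2$, plain top-$k$ queries already force this error in the range of Theorem 7.

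## 11. Conclusion

- Any rule of length $b$ can be given expected privacy loss $\epsilon^2$ by perturbing the frequencies by $O(\sqrt{b\ln|U|}/(\epsilon n))$ in root mean square.
- For sessions with many short answers, the corresponding square-root law holds under $(\epsilon,\delta)$-differential privacy. It is optimal up to logarithms for large universes.
- **Open problem.** Can the second term of (1) be removed? That would give the square-root law for one long answer, which is not proved here.
- **Open problem.** For which rules can the perturbation be computed in polynomial time?

## Appendix. Exponential sampling-based algorithm

For constrained top-$k$ mining, an explicit law can replace Theorem 1.

Let $\mathcal F$ be any family of $N\ge2$ sets of $k$ patterns. The goal is a member of largest average frequency. For a distribution $\mu$ on $\mathcal F$, let $\bar\mu$ be the law of a uniform pattern from a set drawn from $\mu$. Define $\mu_w$ as the maximizer of
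$$\Phi_w(\mu)=\langle w,\bar\mu\rangle+\alpha_1H(\mu)+\alpha_2H(\bar\mu),\qquad \alpha_1=\frac{\sigma}{2\ln N},\quad \alpha_2=\frac{\sigma}{2\ln m}.$$
Without the last term, this is the exponential mechanism.

**Proposition 8.** *Under $\mu_w$, the expected shortfall from the best average frequency is at most $\sigma$. Moreover,*
$$J(\mu_w,\mu_{w'})\le\frac{\ln N\ln m}{\sigma^2}\|w-w'\|^2 .$$

*Proof.* The two entropy terms sum to a value in $[0,\sigma]$, which gives the first claim.

The maximizer has full support, so first-order optimality gives, for every $\nu$,
$$\Phi_w(\mu_w)-\Phi_w(\nu)=\alpha_1\mathrm{KL}(\nu\|\mu_w)+\alpha_2\mathrm{KL}(\bar\nu\|\bar\mu_w).$$
Take $\nu=\mu_{w'}$, exchange $w$ and $w'$, and add the two identities. With $x=\|\bar\mu_w-\bar\mu_{w'}\|_1$, Pinsker's inequality yields
$$\alpha_1J(\mu_w,\mu_{w'})\le\|w-w'\|\,x-\alpha_2x^2\le\frac{\|w-w'\|^2}{4\alpha_2}.\qquad∎$$

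Now take $\sigma=\gamma/8$ and $b_r=\lceil\log_2N\rceil$, and let $\mathrm{err}(w,y)$ be half the shortfall of the set $y$. This function is 1-Lipschitz in $w$, and it exceeds $2\sigma$ with $\mu_w$-probability at most $1/4$. So Lemma 3 holds, and the proofs of Theorems 5 and 6 carry over. Under (1), the session is private, and with probability at least $1-\rho$ every reported set is within $2\gamma$ of optimal. Each round solves $g$ concave programs in $N$ variables.
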